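# Overfitting can make iterative least squares converge in Gaussian single index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single index model is commonly fitted by starting from linear least squares and alternating between a smoothing step and a Gauss–Newton step. We analyze this iteration, with every step computed from the same $n$ observations, for $p$ Gaussian covariates and a polynomial smoother of any fixed degree $D$, clipped far in the tails. Let $k\le D$ be the degree of the first nonconstant Hermite component of the link, and let $n/p$ exceed every power of $\log n$. The iteration converges to an asymptotically normal limit from every initial value whose correlation with the true index exceeds a vanishing threshold. For $k\ge2$ the least squares start is pure noise. Our main result is that the iteration still converges from it for nearly linear sample sizes $n\le p^{1+1/D}$, however large $k$ is. We require that the response is skewed, that its centered square is correlated with the index, and that a sign condition holds when $k=2$. Symmetric models with $k=2$ are covered under the same skewness and sign conditions if also $n\ge p^{1+c}$. The cause is an overfitting bias that accumulates geometrically. If instead every iteration receives a fresh sample of size $n\le p^{k-1-c}$ and $k\ge4$, the iteration fails for any polynomial number of steps.

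**Keywords:** Gauss–Newton method; Information exponent; Oracle property; Overfitting; Single index model

## 1. Introduction

The single index model $E(Y|X)=g(X^T\beta)$ lets a response depend nonlinearly on many covariates while requiring only one-dimensional smoothing. Its least squares theory goes back to Ichimura (1993), Härdle et al. (1993) and Carroll et al. (1997). The estimator is usually computed in the manner of projection pursuit (Friedman and Stuetzle, 1981). One smooths the response against the current index, linearizes the fitted link, solves for a new index, and repeats.

Peng and Huang (2011) combined this iteration with the SCAD penalty of Fan and Li (2001). For fixed $p$ they showed that some local minimizer has the oracle property. Whether the iteration finds it is a separate question. They suggested the linear least squares start and argued for convergence by analogy with the EM algorithm. They also observed that the start can matter when the link is complicated or the dimension is high, and that the unpenalized iteration then supplies a better start than sliced inverse regression. Cui et al. (2024) likewise report fast convergence of a related iteration from distant starts. Convergence theorems for such schemes, as in Xia (2006) and Andresen and Spokoiny (2016), rely on an informative pilot estimate.

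For Gaussian covariates, the difficulty of an uninformative start is measured by the information exponent $k$, the degree of the first nonconstant Hermite component of $g$. For $k\ge2$, online gradient descent with a known link needs about $p^{k-1}$ observations (Ben Arous et al., 2021). The guarantee of Bietti et al. (2022) for fitting link and index jointly requires at least order $p^k$. Smoothing the loss gives $p^{k/2}$, the limit for correlational statistical query methods (Damian et al., 2023). Transforming the response can do better (Damian et al., 2024).

Reusing data can act as such a transformation. Dandi et al. (2024) showed that a few gradient steps on one batch can produce a nonzero correlation with the index. Lee et al. (2024) and Arnaboldi et al. (2024) obtained nearly linear sample sizes for gradient schemes that use each fresh batch twice, with suitable activations and step sizes. Following an iteration all the way to convergence on one data set is harder. Chen et al. (2019) did so for gradient descent with the known link $u^2$, while the sharp analysis of alternating methods by Chandrasekher et al. (2023) takes a new sample at each step.

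In this paper we follow the classical unpenalized iteration from the least squares start to its limit. The link is unknown, the covariates are Gaussian and the smoother is polynomial. There is no step size, transformation of the response or sample splitting. Under two moment conditions, and a sign condition when $k=2$, the iteration converges with $n=p^{1+o(1)}$ for every $k$ up to the degree of the smoother. A companion result covers symmetric convex links with symmetric errors and $n=p^{1+c}$ for small $c>0$. Specially designed estimators, such as a regression of the squared response or principal Hessian directions (Li, 1992), also handle these models. What appears to be new is that ordinary iterated least squares does so unaided.

The mechanism was suggested by a conjecture of Peng and Huang that the bias of the lasso accumulates over the iterations. We show that a different bias accumulates, and that it is useful. Each response leaks into its own fitted index, which bends the fitted link slightly. The iteration amplifies the bend, and the bend steers the index towards $\beta$. Spurious components of higher degree can be amplified faster, and the main work is to show that they start too small to catch up.

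Section 2 describes the procedure. Section 3 gives the convergence theorems, the failure under sample splitting and the oracle property. Section 4 contains examples and Section 5 a discussion. Proofs are in the Appendix.

## 2. Iterative least squares for single index models

### 2.1. The model

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, with $\mathrm{Cov}(X)=\Sigma$. Write $\|\theta\|_\Sigma^2=\theta^T\Sigma\theta$, normalize $\|\beta\|_\Sigma=1$, and put
$$U=X^T\beta,\qquad y=(Y-EY)/\mathrm{sd}(Y),\qquad \delta=\sqrt{p/n}.$$
Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for $N(0,1)$. Define
$$a_j=E\{yh_j(U)\},\qquad k=\min\{j\ge1:a_j\ne0\},\qquad \kappa=Ey^3,\qquad b=E(y^2U).$$
A direction $\theta$ has correlation $\rho(\theta)=\theta^T\Sigma\beta/\|\theta\|_\Sigma$ with the truth.

### 2.2. Estimation method

Fix $D\ge2$ and a smooth odd function $\chi$ with $\chi(u)=u$ on $[-1,1]$ that is constant on $[2,\infty)$. Put $\chi_\ell(u)=\ell\chi(u/\ell)$ with $\ell=\log n$. Let $\bar h_j$ be $h_j$ with every power $u^i$, $i\ge2$, replaced by $\chi_\ell(u)^i$. Thus $\bar h_j=h_j$ on $[-\ell,\ell]$. Hermite smoothers were used in projection pursuit by Hwang et al. (1994). Every iterate is scaled so that $n^{-1}\sum_i(X_i^T\theta_t)^2=1$.

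*Step 0.* Take $\theta_0$ proportional to the slope in the linear regression, with intercept, of $Y$ on $X$.

*Step 1.* Fit $\hat g_t=\sum_{j=0}^Dc_j\bar h_j$ to the points $(X_i^T\theta_t,Y_i)$ by least squares.

*Step 2.* Take $\theta_{t+1}$ proportional to
$$G(\theta_t)=\arg\min_\theta\sum_{i=1}^n\{Y_i-\hat g_t(X_i^T\theta_t)-\hat g_t'(X_i^T\theta_t)X_i^T(\theta-\theta_t)\}^2 .$$

*Step 3.* Repeat Steps 1 and 2.

When variable selection is wanted, we add the following step.

*Step 4.* Apply the SCAD thresholding rule with parameter $\lambda_n$ to each component of the limit. Rerun Steps 1–3 on the retained covariates, starting from the thresholded vector.

The thresholding rule maps $z$ to zero exactly when $|z|\le\lambda_n$, and moves no value by more than $\lambda_n$.

## 3. Asymptotical properties

We use the following conditions.

(A) $X\sim N(0,\Sigma)$, where $p\ge2$ and $\Sigma$ is any nonsingular matrix.

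(B) $Y$ is independent of $X$ given $U$. The law of $(U,Y)$ does not depend on $n$, $E\exp(|Y|^c)<\infty$ for some $c>0$, and $k\le D$.

(C) $n/\{p(\log n)^C\}\to\infty$ for every $C$.

The link need not be polynomial or smooth, and $p$ may be fixed. An event has *overwhelming probability* if its complement has probability $O(n^{-M})$ for every $M$. The symbol $\tilde O$ hides a fixed power of $\log n$. By (C), $\tilde O(\delta^c)=o(1)$ for every $c>0$. We write $\rho_t=\rho(\theta_t)$.

### 3.1. Convergence from a weakly correlated initial value

**Theorem 3.1.** *Under (A)–(C) there are a constant $C_0$ and a random vector $\hat\beta$ such that the following holds with overwhelming probability. Run Steps 1–3 from any initial value, possibly depending on the data, with*
$$|\rho(\theta_0)|^k\ge\delta(\log n)^{C_0}.\tag{3.1}$$
*Then $1-\rho_2^2=\tilde O(\delta^2)$, and from $t=2$ on the distance $\|\theta_t-\mathrm{sgn}(\rho_0)\hat\beta\|_\Sigma$ is at least halved at every step.*

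*Moreover, $\hat\beta^T\Sigma\beta\to1$ in probability, and*
$$\frac{\hat\beta}{\hat\beta^T\Sigma\beta}=\beta+\frac{\sigma_D+o_p(1)}{\sqrt n}\,W,\qquad W\sim N(0,\Sigma^{-1}-\beta\beta^T).\tag{3.2}$$
*Here the $o_p(1)$ term is a scalar, $g_D=\sum_{j\le D}a_jh_j$, and*
$$\sigma_D^2=\frac{E[g_D'(U)^2\{y-g_D(U)\}^2]}{\{Eg_D'(U)^2\}^2}.$$

For fixed $p$, the iteration therefore converges from every fixed start that is correlated with the index. The reason is that its population version maps such a start to a multiple of $\beta$ in one step. This is related to the identity of Brillinger (1983) and to the benign population landscape found by Bietti et al. (2022).

### 3.2. Convergence from the least squares initial value

For $k\ge2$ we have $\mathrm{Cov}(X,Y)=0$, so Step 0 estimates zero. The next lemma describes what happens afterwards.

Express $\hat g_t$ as a fit of $y$ on the standardized index $X^T\theta_t/\|\theta_t\|_\Sigma$, rescaling $\ell$ accordingly, and write
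$$\hat g_t=\delta q_t,\qquad q_t=\bar h_1+\sum_{j=0}^Dx_{tj}\bar h_j .$$
For $t<0$, let $\theta_t=\theta_0$ and let $\hat g_t$ be the regression line of Step 0. For $2\le j\le D$ put
$$f_j(\rho)=a_j\rho^j/\delta+1_{\{j=2\}}\big(\sqrt2\,b\rho+\kappa\delta/\sqrt2\big).$$

**Lemma 3.1.** *Assume (A)–(C), $k\ge2$ and $n\le p^{1+1/D}$. With overwhelming probability the following holds uniformly over $t\ge-1$, $0<\gamma\le1$ and $\delta/\gamma\le\tau\le\delta^{1/(2D)}$. Suppose that*
$$|x_{sj}|\le\tau\gamma^{\max(j-1,1)}\quad(s\le t,\ 0\le j\le D),\qquad |\rho_s|\le\tau\gamma,\quad|\rho_s|^k\le\delta\tau\gamma^{k-1}\quad(s\le t+1).$$
*Then $x_{t+1,0}$ and $x_{t+1,1}$ are $\tilde O(\tau^2\gamma^2)$, and*
$$\rho_{t+1}=\sum_{j=2}^Df_j'(\rho_t)x_{tj}+\tilde O(\tau^2\gamma^2),\tag{3.3}$$
$$x_{t+1,j}=jx_{tj}+f_j(\rho_{t+1})+\tilde O(\tau^2\gamma^{j-1}),\qquad 2\le j\le D.\tag{3.4}$$

The terms $jx_{tj}$, $\sqrt2b\rho$ and $\kappa\delta/\sqrt2$ all come from reusing the data. The last creates curvature in the fitted link, the first doubles it, and the second exchanges it with correlation. The component of degree $j$ is amplified by the factor $j$, which is why the remainder in (3.4) must decrease with $j$.

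**Theorem 3.2.** *Assume (A)–(C) and one of the following.*

(i) *$k=1$.*

(ii) *$k\ge2$, $n\le p^{1+1/D}$, $\kappa\ne0$, $b\ne0$ and $\kappa a_2\ge0$.*

(iii) *$k=2$, $p^{1+c}\le n\le p^{1+1/D}$ for some $c>0$, $E(U|Y)=0$ and $\kappa a_2>0$.*

*Then, with probability tending to one, Steps 0–3 produce an iterate satisfying (3.1) within $O(\log(n/p))$ iterations. Hence the iterates converge to $\hat\beta$ or $-\hat\beta$, where $\hat\beta$ satisfies (3.2).*

**Remark 1.** The sign condition in (ii) is automatic when $k\ge3$. Case (ii) allows, for instance, $n=p\exp\{(\log\log p)^2\}$.

**Remark 2.** The upper bound on $n$ keeps the overfitting bias above the sampling noise. With more data, one can run the iteration on a subsample of admissible size and then continue on the full sample by Theorem 3.1.

### 3.3. Sample splitting and the oracle property

Removing the overfitting removes the convergence, even though far more data are used.

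**Theorem 3.3.** *Assume (A)–(C), $k\ge4$ and $n\le p^{k-1-c}$ for some $c>0$. Suppose that Step 0 and each iteration of Steps 1–2 use separate independent samples of size $n$. Then, for every fixed $M$, with probability tending to one,*
$$\max_{t\le n^M}|\rho_t|=\tilde O(\delta+p^{-1/2})=o(1).$$

**Corollary 3.1.** *Under the conditions of Theorem 3.2, suppose that the eigenvalues of $\Sigma$ are bounded away from zero and infinity. Let $\mathcal A=\{j:\beta_j\ne0\}$ have at least two elements, and let*
$$\lambda_n\big/\sqrt{(\log p)/n}\to\infty,\qquad \min_{j\in\mathcal A}|\beta_j|/\lambda_n\to\infty .$$
*Then, with probability tending to one, Step 4 retains exactly $\mathcal A$. Up to sign, it returns the estimator of Theorem 3.1 computed from the covariates in $\mathcal A$ alone.*

## 4. Examples

Let $Y=g(U)+\varepsilon$, where $\varepsilon$ is symmetric and independent of $X$, and assume (A)–(C).

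### 4.1. Symmetric links

If $g$ is even, then $E(U|Y)=0$. If it is also convex and nonconstant, it is a nondecreasing convex function of $|u|$, so $a_2>0$. Such transformations do not decrease skewness (van Zwet, 1964), and $|U|$ has positive skewness, so $\kappa>0$. Theorem 3.2(iii) thus covers every nonconstant even link that is convex or concave. It also covers $g(u)=\cos u$, for which direct calculation gives $a_2<0$ and $\kappa<0$.

### 4.2. Links with a large information exponent

Let $g=h_k+h_{k+1}$ with $k\ge2$. Then $E\{g(U)^2U\}=2\sqrt{k+1}$. Also $Eg(U)^3>0$, because triple products of Hermite polynomials have nonnegative means and $Eh_j(U)^3>0$ for even $j$. So Theorem 3.2(ii) applies.

These two moments are polynomials in the coefficients of $g$. Hence, for $3\le k<D$, the theorem applies to Lebesgue almost every link in the span of $h_k,\dots,h_D$. For $k\ge4$ the iteration then succeeds on one sample of size $p^{1+o(1)}$, but fails on polynomially many independent samples of size $p^{k-1-c}$.

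## 5. Discussion

For Gaussian covariates and the links in Theorem 3.2, the usual fitting algorithm needs no informative initial value, and it owes this to overfitting. The results have several limits. The smoother is polynomial of fixed degree, whereas Peng and Huang use local linear regression. The penalty is applied only after the unpenalized iteration has converged, so $p<n$ is required. We do not treat $\kappa=0$ or $\kappa a_2<0$ when $k\ge2$, and we do not know whether the upper bound on $n$ is necessary. The statements are asymptotic, and the powers of $\log n$ have not been optimized.

## Appendix A. Proof

Steps 0–3 commute with linear changes of $X$ and, up to the sign of the iterates, with affine changes of $Y$. We therefore take $\Sigma=I$ and $Y=y$. Write $P=I-\beta\beta^T$ and $A=\theta^TX$. Let $\mathbf X$ be the design matrix and $E_n$ the sample mean. The expectation $E$ treats $\theta$ and all fitted coefficients as constants. Matrix norms are operator norms.

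Except where stated, we rescale the iterates to unit Euclidean length. This only moves $\ell$ within $[\frac12\log n,2\log n]$. For a unit vector $\theta$ with $\rho=\beta^T\theta$,
$$E\{yh_j(A)\}=a_j\rho^j,\qquad E\{yh_j'(A)X\}=ja_j\rho^{j-1}\beta+E\{yh_j''(A)\}\theta .\tag{A.1}$$
The second identity follows by differentiating the first on the sphere and using $uh_j'=jh_j+h_j''$. The coefficients in Step 1 are $c=\Gamma^{-1}m$, where
$$m_j(\theta)=E_n\{y\bar h_j(A)\},\qquad\Gamma_{jl}(\theta)=E_n\{\bar h_j(A)\bar h_l(A)\}.$$

**Lemma A.1.** *Consider the sample means of*
$$y\bar h_j,\qquad \bar h_j\bar h_l,\qquad y\bar h_j'X,\qquad \bar h_j'\bar h_lX,\qquad \bar h_j'\bar h_l'AX\qquad(0\le j,l\le D),$$
*with all functions evaluated at $A$, their derivatives in $\theta$, and the sample mean of $\bar h_j'\bar h_l'XX^T$. With overwhelming probability, each is within $\tilde O(\delta)$ of the corresponding expectation with $h$ in place of $\bar h$, uniformly in $\|\theta\|\le2$ and $\ell$.*

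**Proof.** Truncating $y$ at a power of $\log n$ leaves the sample unchanged with overwhelming probability. This truncation and the clipping change expectations by less than any power of $1/n$.

The function $\bar h_j$ grows at most linearly, $\bar h_j'=\tilde O(1)$, and $\bar h_j''$ vanishes outside $[-2\ell,2\ell]$. Tested against fixed unit vectors, each summand therefore has subexponential norm $\tilde O(1)$. Bernstein's inequality bounds its deviation by $\tilde O(\delta)$, except with probability $\exp(-p\log^2n)$.

Take a union bound over an $n^{-10}$-net of $\theta$, $\ell$ and the test vectors, which has $n^{O(p)}$ points. The bound extends off the net because the summands are $\tilde O(n^4)$-Lipschitz when $\max_i\|X_i\|\le n$. □

The next lemma uses the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). The recursively indexed basis to which we apply it is akin to that of Jones and Pesenti (2024). Let $Z_1,Z_2,\dots$ be independent $N(0,1)$ variables, independent of $(U,y)$.

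**Lemma A.2.** *Let $F_1,\dots,F_J$ be fixed orthonormal polynomials, where $F_a$ depends on $U,y,Z_1,\dots,Z_{a-1}$, and let $p>J$. There are orthonormal vectors $v_1,\dots,v_J\perp\beta$ and independent $N(0,1)$ variables $Z_{ai}$, independent of all $(U_i,y_i)$, with the following properties. Here boldface denotes the vector of values at the $n$ observations. With overwhelming probability:*

(a) *$\|\mathbf Xv_a-\mathbf Z_a-\delta\mathbf F_a\|_\infty=\tilde O(n^{-1/2})$.*

(b) *Each fixed polynomial $\psi$ has $\|\boldsymbol\psi\|_\infty=\tilde O(1)$ and $E_n\psi=E\psi+\tilde O(n^{-1/2})$.*

(c) *For $\psi$ in the span of the $F_a$ with bounded coefficients,*
$$E_n(\psi X)=E(U\psi)\beta+\sum_aE\{(Z_a+\delta F_a)\psi\}v_a+\tilde O(n^{-1/2}).$$

**Proof.** We argue by induction on $a$. Let $\mathbf e_a$ be obtained from $\mathbf F_1,\dots,\mathbf F_a$ by Gram–Schmidt, with $\|\mathbf e_a\|^2=n$, choosing arbitrarily in case of degeneracy. Let $\Pi_a$ project off $\mathbf e_1,\dots,\mathbf e_a$, and let $P_a$ project off $\beta,v_1,\dots,v_a$.

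Given everything revealed before stage $a$, the vector $\mathbf e_a$ is fixed and $\Pi_{a-1}\mathbf XP_{a-1}$ is a standard Gaussian matrix between the two ranges. Define the unit vector $v_a$ by $P_{a-1}\mathbf X^T\mathbf e_a/n=\delta_av_a$, so that $n\delta_a^2\sim\chi^2_{p-a}$. Next reveal $\Pi_a\mathbf Xv_a$, and complete it with independent noise to a standard Gaussian vector $\mathbf Z_a$. The remaining block $\Pi_a\mathbf XP_a$ is again standard Gaussian.

By construction $\mathbf X^T\mathbf e_a\in\mathrm{span}(\beta,v_1,\dots,v_a)$ for every $a$. Hence
$$\mathbf Xv_a=\delta_a\mathbf e_a+\Pi_a\mathbf Z_a .$$
Part (b) follows from the Marcinkiewicz–Zygmund inequality of order $\log^2n$. It gives $\|\mathbf e_a-\mathbf F_a\|_\infty=\tilde O(n^{-1/2})$. Also $\delta_a-\delta$ and $\|\mathbf Z_a-\Pi_a\mathbf Z_a\|_\infty$ are $\tilde O(n^{-1/2})$, which proves (a). In (c), $E_n(\psi X)$ lies in the span of $\beta$ and the $v_a$, and (a) and (b) give its coordinates. □

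From now on we work on the events of these lemmas. By linearity, (b) and (c) are uniform over bounded subsets of a fixed finite-dimensional space.

### A.1. Proof of Theorem 3.1

*One step.* We have $G(\theta)=\theta+H^{-1}S$, where
$$H(\theta)=E_n\{\hat g'(A)^2XX^T\},\qquad S(\theta)=E_n[\hat g'(A)\{y-\hat g(A)\}X].$$
Let $\theta$ be a unit vector and $N^2=\sum_{j\ge1}c_j^2>0$. By Lemma A.1, $c_j=a_j\rho^j+\tilde O(\delta)$ and $H=H_0+\tilde O(\delta N^2)$. The matrix $H_0$ has eigenvalue $\sum_jjc_j^2$ on $\theta^\perp$ and an eigenvalue of order $N^2$ on $\theta$.

By (A.1), $S=(\beta-\rho\theta)\sum_jjc_ja_j\rho^{j-1}+\tilde O(\delta N)$. The component along $\theta$ is absorbed in the remainder because $uh_j'(u)$ has degree at most $D$. Therefore
$$G(\theta)=\theta+Q(\beta-\rho\theta)+\tilde O(\delta/N+\delta|Q|),\qquad Q=\frac{\sum_jjc_ja_j\rho^{j-1}}{\sum_jjc_j^2}.\tag{A.2}$$
Under (3.1) with $C_0$ large, $N\asymp|\rho|^k$ and $\rho Q=1+\tilde O(\delta/N)$. Thus
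$$\rho\,G(\theta)=\beta+\tilde O(\delta/|\rho|^k).$$
One step brings the iterate within $o(1)$ of $\mathrm{sgn}(\rho_0)\beta$, and a second brings it within $\tilde O(\delta)$. Since $G$ is odd, we may assume $\rho_0>0$.

*Contraction.* We return to the scaling $E_nA^2=1$ and $\ell=\log n$. The iteration maps the part of this ellipsoid within angle $\delta^{1/2}$ of $\beta$ continuously into itself. By Brouwer's theorem it has a fixed point $\hat\beta$. Then $G(\hat\beta)=\nu\hat\beta$, with $\nu=1+\tilde O(\delta)$ and $\hat\beta=\beta+\tilde O(\delta)$. Put
$$\Phi(\theta)=S(\theta)+(1-\nu)H(\theta)\theta,$$
so that $\Phi(\hat\beta)=0$ and $G(\theta)=\nu\theta+H(\theta)^{-1}\Phi(\theta)$.

The population version of $S$ is homogeneous of degree $-1$ and equals $\sum_{j\le D}ja_j^2\rho^{2j-1}(\beta-\rho\theta)$ on the unit sphere. Its derivative at $\beta$ is $-eP$, where $e=Eg_D'(U)^2$. By Lemma A.1 and the chain rule, for $\|\theta-\beta\|\le2\delta^{1/2}$,
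$$\nabla\Phi=-eP+\tilde O(\delta^{1/2}),\qquad eH^{-1}P=P+\tilde O(\delta^{1/2}).$$
Hence $G(\theta)-\nu\hat\beta=\beta\beta^T(\theta-\hat\beta)+o(\|\theta-\hat\beta\|)$. For $\theta$ on the ellipsoid we have $(\theta+\hat\beta)^TE_n(XX^T)(\theta-\hat\beta)=0$, so the first term is also $o(\|\theta-\hat\beta\|)$. Rescaling is Lipschitz, and the contraction follows.

*Distribution.* Expanding $P\Phi(\hat\beta)=0$ at $\beta$ gives $eP\hat\beta=PS(\beta)+\tilde O(\delta^{3/2})$. The fit at $\theta=\beta$ depends only on the $(U_i,y_i)$, which are independent of $\mathbf XP$. So
$$P\hat\beta=\sigma_Dn^{-1/2}W_0+o_p(\delta),\qquad W_0=\mathbf XP\text{-linear and distributed as }N(0,P).$$

We finish by rotational invariance, as in Zhao et al. (2022). Define $\hat\beta$ on the whole sample space as the limit of the iteration started at $\beta$, or as $\beta$ if there is none. Both $\hat\beta$ and $W_0$ are equivariant under orthogonal maps fixing $\beta$. The direction of $P\hat\beta$ is therefore uniform and independent of $\|W_0\|$. (Use the direction of $W_0$ if $P\hat\beta=0$.) Let $W$ have this direction and length $\|W_0\|$. Then $W\sim N(0,P)$ and (3.2) holds. □

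### A.2. Proof of Lemma 3.1

Note that $p^{-1/2}\le\delta^D$ and $n^{-1/2}\le\delta^{D+1}$.

Choose an orthonormal basis of the polynomials in $(U,y)$, viewed in $L^2$, that contains $1$ and $y$. Let $F_1,F_2,\dots$ list all products of one basis element with a finite product $\prod_ih_{m_i}(Z_i)$. We order them so that $F_a$ involves only $Z_1,\dots,Z_{a-1}$, and so that
$$F_j=yh_{j-1}(Z_1)\quad(1\le j\le D),\qquad F_{D+1}=Z_1 .$$
Only a fixed finite initial segment will be used, and we apply Lemma A.2 to it. Part (c) gives $E_n(yX)=\delta v_1+\tilde O(n^{-1/2})$. With Lemma A.1, this yields
$$\theta_0=v_1+\tilde O(\delta),\qquad x_{s0},x_{s1}=\tilde O(\delta)\quad(s<0).\tag{A.3}$$

*Part 1: the normal equations.* Write $G(\theta_s)=\nu_s\theta_{s+1}$ for $s\ge0$, and put $\nu_s=1$ for $s<0$. For all $s$, the normal equations are $\nu_s\theta_{s+1}=M_s(\theta_s,\theta_{s+1})$, where
$$M_s(\theta,\theta^+)=\nu_s\theta^++E_n(\psi X),\qquad \psi=\delta^{-1}y\omega+\psi^*-\nu_sA^+,$$
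$$\omega=q_s'(A),\qquad A^+=X^T\theta^+,\qquad \psi^*=\omega\{\omega A-q_s(A)\}-\nu_s(\omega^2-1)A^+ .$$

In this part we assume only that $\max_j|x_{sj}|\le\tau$, $\delta\le\tau\le\delta^{1/(4D)}$ and $|\rho_s|^k\le\delta$. Then $q_s'-1$ and $uq_s'-q_s$ have sup norm and Lipschitz constant $\tilde O(\tau)$, and $E_n(\omega^2XX^T)=I+\tilde O(\tau)$.

Let $T_s(\theta)=\delta^{-1}E(y\omega X)$, computed without clipping. By (A.1),
$$T_s(\theta_s)=R_s\beta+O(\tau|\rho_s|^k/\delta)\,\theta_s,\qquad R_s=\delta^{-1}\sum_{j\ge2}jx_{sj}a_j\rho_s^{j-1}.\tag{A.4}$$
Applying Lemma A.1 to the terms of $\omega$ with $j\ge2$, we obtain for $s\ge0$
$$G(\theta_s)=v_1+R_s\beta+\tilde O\{\tau(1+|R_s|)\}.\tag{A.5}$$

If also $\nu_s=O(1)$, all vectors have norm at most 2, and $\|\mathbf X\tilde\theta^+\|_\infty=\tilde O(1)$, then
$$M_s(\theta,\theta^+)-M_s(\tilde\theta,\tilde\theta^+)=T_s(\theta)-T_s(\tilde\theta)+\tilde O(\tau)\big(\|\theta-\tilde\theta\|+\|\theta^+-\tilde\theta^+\|\big).\tag{A.6}$$
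For the term $\delta^{-1}y\omega$ this is the derivative bound in Lemma A.1. For the other terms, use $\|\mathbf X\|\le2\sqrt n$ and
$$\omega^2A^+-\tilde\omega^2\tilde A^+=\omega^2(A^+-\tilde A^+)+(\omega^2-\tilde\omega^2)\tilde A^+ .$$

Finally, Stein's identity gives $PT_s(\theta)=\delta^{-1}E\{yq_s''(A)\}P\theta$. The expectation is a polynomial in $\beta^T\theta$ and $\|P\theta\|^2$, with coefficients $O(\tau)$, that is divisible by $(\beta^T\theta)^k$. Thus $PT_s$ is $O(\tau)$-Lipschitz on $\{\beta^T\theta=\rho_s,\ \|\theta\|\le2\}$.

Under the hypotheses of the lemma, $|\rho_{s+1}|\le\tau$. So (A.3) and (A.5) give $\theta_{s+1}=v_1+\tilde O(\tau)$ and $\nu_s=1+\tilde O(\tau)$ for all $s\le t$.

*Part 2: a finite-dimensional approximation.* For a finitely supported vector $\alpha$, put $v(\alpha)=\sum\alpha_av_a$, $Z(\alpha)=\sum\alpha_aZ_a$ and $F(\alpha)=\sum\alpha_aF_a$. Let $e_a$ be the coordinate vectors.

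Start from $\alpha_s^{(0)}=e_1$ for all $s\le t+1$. Given the vectors of round $i$, write $\alpha=\alpha_s^{(i)}$ and $\alpha^+=\alpha_{s+1}^{(i)}$. Form the unclipped polynomial $\psi$ with
$$A=\rho_sU+Z(\alpha)+\delta F(\alpha),\qquad A^+=\rho_{s+1}U+Z(\alpha^+)+\delta F(\alpha^+),$$
and define
$$\nu_s\alpha^{(i+1)}_{s+1,a}=\nu_s\alpha^+_a+E\{(Z_a+\delta F_a)\psi\}.\tag{A.7}$$
The numbers $\rho_s$, $\nu_s$ and $x_{sj}$ are those of the actual iteration. In each round, the supports lie in a fixed finite set.

By Lemma A.2(a), the indices of $\rho_s\beta+v(\alpha)$ agree with the values of $A$ up to $\tilde O(n^{-1/2})$. With overwhelming probability they all lie in $[-\ell,\ell]$, so the clipping is inactive there. By Lemma A.2(c), the right side of (A.7) gives the coordinates of $PM_s$ at these approximate points, up to $\tilde O(p^{-1/2})$.

Let $\Delta_i=\sup_{s\le t+1}\|P\theta_s-v(\alpha_s^{(i)})\|$. Part 1 shows that
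$$\Delta_0=\tilde O(\tau),\qquad\Delta_{i+1}=\tilde O(\tau\Delta_i+p^{-1/2}).$$
After $2D^2$ rounds, the error is $\tilde O(\delta^D)$.

*Part 3: a graded expansion.* If $F_a$ has Hermite factor $\prod_ih_{m_i}(Z_i)$, give it the weight $d_a=\sum_im_i(d_i+1)$. Thus functions of $(U,y)$ have weight 0, and $Z_a$ has weight $d_a+1$. Put
$$[\psi]=\max_a\gamma^{-d_a}|E(\psi F_a)|,\qquad[\alpha]=[F(\alpha)] .$$
A product of two basis elements is a combination of elements whose weight is at most the sum of the two weights. Since $\gamma\le1$, on any fixed finite-dimensional space
$$[\psi\psi']\le C[\psi][\psi'],\qquad[Z(\alpha)]=[\alpha]/\gamma,\qquad\big[(E(Z_a\psi))_a\big]\le\gamma[\psi].\tag{A.8}$$
In this part, remainders are measured in $[\cdot]$.

Suppose that $\alpha$ and $\alpha^+$ equal $e_1+\tilde O(\tau)$. Then $\gamma A$ and $\gamma A^+$ equal $\gamma Z_1+\tilde O(\tau)$. We drop the subscript $s$. Because $\gamma^{j-1}h_j'(A)$ is a polynomial in $\gamma A$ with bounded coefficients, (A.8) gives
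$$\omega=q'(Z_1)+\tilde O(\tau^2)=1+\tilde O(\tau).$$
In the same way, $\gamma\psi^*=\gamma\pi(Z_1)+\tilde O(\tau^2)$ for a univariate polynomial $\pi$ with $[\gamma\pi(Z_1)]=\tilde O(\tau)$. The right side of (A.7) is the sum of four vectors.

1. The vector with entries $E(F_ay\omega)$ equals $(1+x_1)e_1+\sum_{j\ge2}\sqrt j\,x_je_j+\tilde O(\tau^2)$.

2. The vector with entries $\delta^{-1}E(Z_ay\omega)$ equals $O(\tau)e_1+\tilde O(\tau^2)$. To see this, expand $\omega$ at $Z(\alpha)$ in powers of $\rho U+\delta F(\alpha)$. The constant term contributes nothing, since $Ey=0$. For $i\ge1$ we have $[q^{(i+1)}(Z(\alpha))]=\tilde O(\tau)$ and
$$y\{\rho U+\delta F(\alpha)\}^i=\rho^iyU^i+1_{\{i=1\}}\delta y^2+\tilde O(\delta\tau).$$
Now $E(yU^i)=0$ for $i<k$, and $|\rho|^k\le\delta\tau$. What remains is $E\{Z_aq''(Z_1)\}$, which vanishes for $a\ne1$.

3. The vector with entries $E\{(Z_a+\delta F_a)\psi^*\}$ equals $\tilde O(\tau)e_1+\tilde O(\tau^2)$, by (A.8) and $\delta/\gamma\le\tau$.

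4. The vector with entries $\nu\alpha_a^+-\nu E\{(Z_a+\delta F_a)A^+\}$ equals $-\nu\delta e_{D+1}+\tilde O(\tau^2)$. Indeed, its entries are $-\nu\delta E\{Z_aF(\alpha^+)+F_aA^+\}$, where $F(\alpha^+)=y+\tilde O(\tau)$ and $\delta A^+=\delta Z_1+\tilde O(\tau^2)$.

Consequently, for some scalar $\lambda=1+\tilde O(\tau)$,
$$\alpha_{s+1}^{(i+1)}=\lambda e_1+\sum_{j=2}^D\sqrt j\,x_{sj}e_j-\delta e_{D+1}+\tilde O(\tau^2).\tag{A.9}$$
This is again $e_1+\tilde O(\tau)$, so (A.9) holds in every round.

*Part 4: the new link.* Let $\rho=\rho_{t+1}$, and let $\alpha$ be the final approximation at time $t+1$. Rescale it by a factor $1+\tilde O(\delta^D)$ so that $\rho^2+\|\alpha\|^2=1$. Then (A.9) holds with $\lambda=1+\tilde O(\tau^2)$. Put $V=\rho U+Z(\alpha)\sim N(0,1)$, $\Theta=F(\alpha)$ and $A=V+\delta\Theta$.

The unit vectors $\theta_{t+1}$ and $\rho\beta+v(\alpha)$ have the same population values of $m$ and $\Gamma$. By Lemmas A.1 and A.2, at $\theta_{t+1}$,
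$$m_j=E\{yh_j(A)\}+\tilde O(\delta^{D+1}),\qquad\Gamma_{jl}=E\{h_j(A)h_l(A)\}+\tilde O(\delta^{D+1}).$$
Here $\delta^{D+1}\le(\tau\gamma)^{D+1}$ and $\delta^D\le\tau^2\gamma^{D-1}$.

The Hermite addition formula writes $h_l(V)$ as a combination of products $h_i(U)\prod_ah_{m_a}(Z_a)$ with $i+\sum m_a=l$. The coefficients are proportional to $\rho^i\prod\alpha_a^{m_a}$. Each $Z_a$ has weight at least one, $|\rho|\le\tau\gamma$, and $\alpha_a=\tilde O(\tau)$ for $a\ne1$. Therefore
$$E\{h_l(V)\psi\}=E\{h_l(Z_1)\psi\}+\tilde O(\tau\gamma^l[\psi])=O(\gamma^l[\psi]).\tag{A.10}$$

Expand $h_j(A)=\sum_i\delta^i\Theta^ih_j^{(i)}(V)/i!$ and split $\Theta^i=y^i+(\Theta^i-y^i)$, where $[\Theta^i-y^i]=\tilde O(\tau)$. The contributions to $E\{yh_j(A)\}$, $j\ge1$, are as follows.

- The term $i=0$ gives $a_j\rho^j$.
- The terms $y^i$, $i\ge1$, give constant multiples of $\delta^i\rho^{j-i}$. Their sum is $\delta$ for $j=1$, is $\sqrt2b\delta\rho+\kappa\delta^2/\sqrt2$ for $j=2$, and is $O(\delta\tau^2\gamma^{j-1})$ for $j\ge3$.
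- By (A.9) and (A.10), the term $\Theta-y$ gives $\delta jx_{tj}1_{\{j\ge2\}}+\tilde O(\delta\tau^2\gamma^{j-1})$.
- By (A.10), each term $\Theta^i-y^i$ with $i\ge2$ gives $\tilde O(\delta^i\tau\gamma^{j-i})=\tilde O(\delta\tau^2\gamma^{j-1})$.

Thus $m_0/\delta=\tilde O(\tau^2)$ and $m_1/\delta=1+\tilde O(\tau^2)$. For $j\ge2$, $m_j/\delta$ equals the right side of (3.4).

The same expansion without the factor $y$, together with $Ey=0$, gives $Eh_i(A)=\tilde O(\tau^2\gamma^i)$ for $i\ge1$. The product $h_jh_l-1_{\{j=l\}}$ is a combination of the $h_i$ with $i\ge\max(1,|j-l|)$. Hence $(\Gamma-I)_{jl}=\tilde O(\tau^2\gamma^{|j-l|})$.

In the norm $\max_j\gamma^{-(j-1)_+}|c_j|$, it follows that $\Gamma^{-1}=I+\tilde O(\tau^2)$, while $m/\delta$ is bounded. This proves (3.4), and shows that $x_{t+1,0}$ and $x_{t+1,1}$ are $\tilde O(\tau^2)$.

*Part 5: the new correlation.* Apply (A.6) with $\tilde\theta=\tilde\theta^+=v_1$, where $T_t(v_1)=0$. By (A.4),
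$$\rho_{t+1}=R_t+\beta^TM_t(v_1,v_1)+\tilde O(\tau^2).$$
By Lemma A.2, $\beta^TM_t(v_1,v_1)=E(U\psi)+\tilde O(p^{-1/2})$ with $A=A^+=Z_1+\delta y$. Expanding in $\delta$ and using $EU=E(Uy)=0$ gives
$$E(U\psi)=bEq_t''(Z_1)+O(\delta\tau)=\sqrt2bx_{t2}+O(\tau^2).$$
This is (3.3) with remainder $\tilde O(\tau^2)$. The hypotheses also hold with $(\tau\gamma,1)$ in place of $(\tau,\gamma)$. That choice gives the stated remainders for $\rho_{t+1}$, $x_{t+1,0}$ and $x_{t+1,1}$. □

### A.3. Proof of Theorem 3.2

In case (i), $|\rho_0|\to1$ by Lemma A.1, and Theorem 3.1 applies. Let $k\ge2$. Changing the signs of $y$ and $\beta$ if necessary, we assume $\kappa>0$, $b\ge0$ and $a_2\ge0$.

*A sufficient condition.* We first show that (3.1) is reached in a bounded number of steps from any iterate satisfying
$$\|\theta-v_1\|=\tilde O(|\rho|),\qquad|\rho|^{k-1}\ge\delta^{1-c'}\tag{A.11}$$
for a fixed $c'>0$.

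Suppose that (3.1) fails, so that $\tau=|\rho|^k/\delta=\tilde O(1)$. Lemma A.2 gives $m_j(v_1)=\delta1_{\{j=1\}}+\tilde O(\delta^2)$. Lemma A.1 then gives $x_j=a_j\rho^j/\delta+\tilde O(|\rho|)$. Since $\tau\ge\delta^{-c'}|\rho|$, we obtain
$$\max_j|x_j|=O(\tau),\qquad|R|\asymp\tau^2/|\rho|\ge\delta^{-c'}\tau .$$
If $\tau>|\rho|^{1/3}$, use (A.2). There $\delta/2\le N=\tilde O(\delta)$, and $|Q|$ exceeds every power of $\log n$. So the next correlation tends to $\pm1$.

If $\tau\le|\rho|^{1/3}$, then (A.5) gives $G(\theta)=v_1+R\beta+o(|R|)$. For $|R|\ge1$ the next correlation exceeds $1/2$ in absolute value. For $|R|<1$ the next iterate again satisfies (A.11), and $|\rho|$ has grown by at least the factor $\delta^{-c'}$. This can happen only a bounded number of times.

*Rescaling.* Put
$$r=\delta^{1/(k-1)},\quad\eta=\delta/r,\quad K=r^{-1/(20D^2)},\quad z_t=\rho_t/r,\quad\xi_{tj}=x_{tj}/r,$$
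$$\phi_j(z)=1_{\{j=k\}}a_kz^k+1_{\{j=2\}}\big(\sqrt2bz+\kappa\eta/\sqrt2\big).$$
Suppose that $\eta\le\gamma\le1$ and that
$$|z_s|\le K\gamma,\qquad|\xi_{sj}|\le K^{D+1}\gamma^{\max(j-1,1)}\qquad(s\le t).\tag{A.12}$$
By (A.3), this holds for $t=-1$. By (A.3) or (A.5), it implies $|z_{t+1}|\le K^{2D+1}\gamma$. Since $K^{(2D+1)D}\le r^{-1/8}$, Lemma 3.1 applies with $\tau=r^{3/4}$. The terms $a_j\rho^j/\delta$ with $j>k$ are absorbed in the remainders, and we get
$$z_{t+1}=\sum_{j\ge2}\phi_j'(z_t)\xi_{tj}+O(r^{1/3}\gamma),\qquad \xi_{t+1,j}=j\xi_{tj}+\phi_j(z_{t+1})+O(r^{1/3}\gamma^{j-1})\quad(j\ge2).\tag{A.13}$$
Also $\xi_{t+1,0}$ and $\xi_{t+1,1}$ are $O(r^{1/3}\gamma)$.

Let $t^*$ be the first time at which $|z_t|>K$. It suffices to bound $t^*$, to verify (A.12) before $t^*$, and to show that
$$\max_j|\xi_{t^*-1,j}|=O(|z_{t^*}|).\tag{A.14}$$
Indeed, (A.5) then yields (A.11) at time $t^*$.

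*Case (ii).* At time $t$ take $\gamma=\min\{1,\max(z_t,\eta)\}$, with $\gamma=\eta$ for $t\le0$. Then (A.13) gives $z_0=O(r^{1/3}\eta)$ and $z_1=b\kappa\eta\{1+o(1)\}$. Replacing $z_0$ by 0 affects only the remainders, and we do so. Let $\mu=2+b^2$. We show by induction that $z_{t+1}\ge\mu z_t$ for $1\le t<t^*$.

Suppose that this growth holds up to time $t$. Since $j\le2^{j-1}<\mu^{j-1}$, the remainders in (A.13) sum geometrically:
$$\xi_{tj}=\sum_{s=0}^tj^{t-s}\phi_j(z_s)+O(r^{1/3}z_t^{j-1}),\qquad 2\le j\le D.\tag{A.15}$$
In particular $|\xi_{tj}|\le C(z_t^{j-1}+1_{\{j=k\}}z_t^k)$, with $C$ independent of $t$. So (A.12) holds at time $t$. Substituting (A.15) into (A.13) and using $z_t\le K$ gives
$$z_{t+1}=\Lambda_t+o(z_t),\qquad\Lambda_t=\sum_{j\ge2}\sum_{s=0}^tj^{t-s}\phi_j'(z_t)\phi_j(z_s).$$
For $z,z'\ge0$, each product $\phi_j'(z)\phi_j(z')$ is nonnegative and nondecreasing in $z$. This is where the sign condition is used. Therefore
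$$\Lambda_t\ge2\Lambda_{t-1}+2b^2z_t+ka_k^2z_t^{2k-1}.$$
As $\Lambda_{t-1}=z_t\{1+o(1)\}$, we conclude that $z_{t+1}\ge\mu z_t+ka_k^2z_t^{2k-1}$. This completes the induction and gives $t^*=O(\log(1/\delta))$. By (A.15), $\max_j|\xi_{tj}|=O(z_t+z_t^k)=O(z_{t+1})$, which proves (A.14).

*Case (iii).* Now $b=0$, $r=\delta$ and $\eta=\gamma=1$. Consider times $t<t^*$ with $t\le(\log n)^{2/3}$, so that $D^t$ is smaller than any fixed power of $1/\delta$. By induction, (A.12) holds and
$$\xi_{t2}=\sum_{s=0}^t2^{t-s}\big(\kappa/\sqrt2+a_2z_s^2\big)+o(1),\qquad\xi_{tj}=o(1)\quad(j\ne2).\tag{A.16}$$
The correlation starts at order $p^{-1/2}$, so we need a sharper form of (3.3). Let $\zeta=E_n(Uy)/\delta$, $\bar\rho=\max_{s\le t+1}|\rho_s|$ and $\tau=\delta^{3/4}$. We claim that, for $t\ge-1$,
$$\rho_{t+1}=\zeta+2a_2\xi_{t2}\rho_t+\tilde O\{\tau(p^{-1/2}+\bar\rho)\}.\tag{A.17}$$

The proof compares the iterates with vectors that do not involve $U$, in the spirit of the auxiliary sequences of Chen et al. (2019). Repeat Part 2 of Section A.2 with all $\rho_s$ replaced by zero, using a basis $F_a$ of polynomials in $y$ and the $Z_a$ only. The vector $v_1$ is unchanged. At the approximate points $T_s$ vanishes, while $\|PT_s(\theta_s)\|=O(\tau K\bar\rho)=O(\bar\rho)$ by (A.4). Hence
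$$\Delta_{i+1}=\tilde O(\tau\Delta_i+p^{-1/2}+\bar\rho).$$
Since $n\ge p^{1+c}$, a bounded number of rounds yields vectors $\tilde\theta_s=v(\alpha_s)$ with $\|\theta_s-\tilde\theta_s\|=\tilde O(p^{-1/2}+\bar\rho)$.

At these vectors, $\psi$ is a polynomial in $y$ and the $Z_a$, up to the error in Lemma A.2(a). The polynomial $\psi-y/\delta$ has coefficients $O(\tau/\delta)$, and it is uncorrelated with $U$ because $E(U|Y)=0$. By Lemma A.2(a) and (b),
$$\beta^TM_t(\tilde\theta_t,\tilde\theta_{t+1})=\zeta+\tilde O(\tau p^{-1/2}).$$
Also $R_t=2a_2\xi_{t2}\rho_t+O(\tau|\rho_t|)$. Now (A.4) and (A.6) prove (A.17).

By the central limit theorem, $\sqrt p\,\zeta$ has a nondegenerate normal limit. So $|\zeta|\ge p^{-1/2}/\log n$ with probability tending to one, and we may take $\zeta>0$. By (A.16), $2a_2\xi_{t2}\ge c_12^t$ for a constant $c_1>0$.

Induction in (A.17) now shows that $\rho_0=\zeta\{1+o(1)\}$, that $\max_{s\le t}\rho_s\le C\rho_t$, and that
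$$\rho_{t+1}\ge a_2\xi_{t2}\rho_t\ge c_12^{t-1}\rho_t .$$
The bound on the maximum follows from the last inequality, in which only finitely many factors are less than one. Hence $t^*=O(\sqrt{\log n})$, which is within the range of times considered.

If $z_{t^*-1}\ge1$, the last display and (A.16) give (A.14). Otherwise (A.16) gives $\max_j|\xi_{t^*-1,j}|=O(2^{t^*})=O(K)$, and (A.14) holds again. □

### A.4. Proof of Theorem 3.3 and Corollary 3.1

For Theorem 3.3, condition on a current unit iterate $\theta$ with $\rho=o(1)$. Let $\Pi$ project onto a plane containing $\theta$ and $\beta$. The new sample is independent of $\theta$. So, with overwhelming probability, the clipping is inactive and $c_j=\tilde O(n^{-1/2}+|\rho|^k)$. The fit depends only on the $(\Pi X_i,y_i)$.

Put $\omega=\hat g'(A)/N$ and $\tilde y=y-\hat g(A)+A\hat g'(A)$. Then $G(\theta)$ is proportional to $\hat H^{-1}B$, where
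$$B=E_n(\omega\tilde yX),\qquad\hat H=E_n(\omega^2XX^T).$$
The matrix $\hat H$ is within $\tilde O(\delta)$ of a matrix that commutes with $\Pi$ and has eigenvalues of order one. By (A.1) and concentration at the fixed vector $\theta$,
$$\|\Pi B\|=\tilde O(n^{-1/2}+|\rho|^{k-1}),\qquad E_n(\omega^2\tilde y^2)=E\omega^2+o(1)\ge1/2 .$$
Given the $(\Pi X_i,y_i)$, the vector $(I-\Pi)B$ is isotropic Gaussian in $p-2$ dimensions, so $\|B\|\ge\delta/2$. Thus, for a fixed power $L$ of $\log n$, the next correlation satisfies
$$|\rho^+|\le L\big(\delta+p^{-1/2}+|\rho|^{k-1}/\delta\big).$$
Let $\rho_*=2L(\delta+p^{-1/2})$. Since $k\ge4$ and $n\le p^{k-1-c}$, we have $L\rho_*^{k-2}/\delta\to0$. So $|\rho|\le\rho_*$ implies $|\rho^+|\le\rho_*$ with overwhelming probability. For $L$ large enough the start also satisfies $|\rho_0|\le\rho_*$, because $E_n(yX)$ has norm of order $\delta$ and $E_n(yU)=\tilde O(n^{-1/2})$. A union bound over $t\le n^M$ proves the theorem.

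For the corollary, return to the original coordinates. By (3.2) and the eigenvalue condition,
$$\big\|\hat\beta/(\hat\beta^T\Sigma\beta)-\beta\big\|_\infty=O_p\big(\sqrt{(\log p)/n}\big).$$
So thresholding retains exactly $\mathcal A$ with probability tending to one. Each retained component equals $\beta_j\{1+o_p(1)\}$, uniformly and up to a common sign. The thresholded vector therefore satisfies (3.1) in the model with covariates $X_{\mathcal A}$, which obeys (A)–(C). Theorem 3.1 allows a data-dependent start, and the result follows. □
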